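\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\LL{\mathcal L}
\def\DD{\mathcal D}
\def\convinp{\stackrel{P}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}[section]

\title{Skip-sampling: the effective number of subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skip-sampling splits the Discrete Fourier Transform (DFT) of $T=bq$ observations into $q$ interlaced subsamples and treats them as independent. We ask how many independent subsamples they are worth, in the worst case over all statistics. We consider linear processes whose innovations satisfy a Poincar\'e inequality and a smoothness condition on the log-density. For invertible short-memory filters and log-concave innovations, the answer is asymptotic to $q\min\{1-\rho,1/\nu\}$ as $b,q\to\infty$ at arbitrary rates. Here $\rho$ is the canonical correlation between past and future, and $\nu$ is an explicit function of the innovation skewness and kurtosis. For general filters, the answer is of order $q$ uniformly in $b$ if and only if $\rho<1$, which is the Helson--Szeg\H{o} condition. It allows long memory but not over-differencing. It is also necessary and sufficient for dropping the independence assumption from the skip-sampling consistency theorem.
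\end{abstract}

\section{Introduction}

Politis and Romano (1994) showed that subsampling a strongly mixing time series works for essentially any statistic with a limit law. The reason is that distant blocks of data are nearly independent, whatever is computed from them. Bai and Taqqu (2017) extended this principle to a class of Gaussian-subordinated series with long memory.

McElroy and Politis (2022) introduced a frequency-domain counterpart, called {\it skip-sampling}. It sorts the ordinates of the Discrete Fourier Transform (DFT) of $T=bq$ observations by the residue of their index modulo $q$, and recomputes the statistic on each class. Their consistency theorem {\it assumes}, in part (b) of their Assumption (A$^*$), that the recomputed values are asymptotically independent. They bound the covariances of these values for spectral means and ratio statistics under short memory. No condition on the series is given that would serve for all statistics, as mixing does for blocks.

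Earlier work on the DFT does not supply one. Lahiri (2003) characterized the asymptotic independence of finitely many ordinates. Fa\"y (2010) bounded moments of nonlinear functions of a fixed number of ordinates of a linear process, using a taper in the long-memory case. A skip-sample, however, may hold almost $T$ ordinates, and weak dependence between single ordinates can accumulate.

We therefore ask how many independent subsamples the $q$ skip-samples are worth. Call this number $N_{b,q}$; Definition \ref{def:N} takes the worst case over all square-integrable statistics. For an invertible short-memory linear process with smooth log-concave innovations $\epsilon_t$ of unit variance, we prove that
\begin{equation}
\label{eq:main}
\frac{N_{b,q}}{q}\to\min\Big\{1-\rho,\ \frac1\nu\Big\}\quad\mbox{as } b,q\to\infty,
\qquad\mbox{where}\quad
\nu=\max_{x^2+2y^2=1}\Var(x\epsilon_0+y\epsilon_0^2)
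\end{equation}
and $\rho$ is the canonical correlation between past and future. Thus two mechanisms determine the worst case. All skip-samples see the same two ends of the record, which accounts for $\rho$. They also see the same fluctuations of the squared innovations, which accounts for $\nu$.

Under our regularity assumption on the innovations alone, $N_{b,q}$ is of order $q$ uniformly in $b$ if $\rho<1$. If $\rho=1$, it tends to {\it one} as $b\to\infty$ for each fixed $q$. The role of mixing is thus taken over by the condition $\rho<1$ of Helson and Szeg\H{o} (1960). Long-memory fractional models satisfy it, while the $1$-dependent series $\epsilon_t-\epsilon_{t-1}$ does not.

Section \ref{se:setup} fixes the notation and prepares some tools. The main results, and their consequences for consistency, are in Section \ref{se:results}. Section \ref{se:examples} treats long memory, over-differencing and tapering.

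\section{Problem setup}
\label{se:setup}

We observe $X_1,\ldots,X_T$. The following assumption is in force throughout, except in Remark \ref{rem:lattice}.

\medskip
\noindent{\bf Assumption (L)}: $X_t=\sum_{k\in\ZZ}\psi_k\epsilon_{t-k}$ with $0<\sum\psi_k^2<\infty$. The $\epsilon_t$ are i.i.d.\ with mean zero, variance one and density $e^{-V}$, where $V\in C^\infty(\mathbb R)$ and each derivative of $V$ of order at least two is bounded. The Poincar\'e inequality $\Var h(\epsilon_0)\le C_P\,\EE h'(\epsilon_0)^2$ holds for all smooth $h$.
\medskip

This covers every centered stationary Gaussian series with a nonzero spectral density. It also covers logistic innovations and finite location mixtures of normals. Put
\[
\alpha=\inf V'',\qquad \beta=\sup V'',\qquad \kappa=1+(\beta-\alpha)C_P,\qquad \mu_3=\EE\epsilon_0^3,\qquad\eta=\EE\epsilon_0^4,
\]
so that $\kappa=1$ in the Gaussian case. The spectral density is $f=|\Psi|^2$, where $\Psi(\lambda)=\sum\psi_ke^{-ik\lambda}$, and $\gamma_h$ is the autocovariance. For exact constants we will also use:

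\medskip
\noindent{\bf Assumption (S)}: $\sum_k|k\psi_k|<\infty$, and $\Psi$ has no zeros.
\medskip

We write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|G\|^2=\EE|G|^2$. Constants $C$ do not depend on $b$ or $q$.

\subsection{The effective number of skip-samples}

Let $\lambda_\ell=2\pi\ell/T$ and $d_\ell=T^{-1/2}\sum_{t=1}^TX_te^{-it\lambda_\ell}$, with $\ell$ taken modulo $T$. Let $T=bq$ with $b\ge5$, and put $M=[(b-3)/2]$. For $j=1,\ldots,q$, the $j$th skip-sample is $(d_\ell:\ell\in S_j)$, where
\[
S_j=\{mq+j:\ 1\le m\le M\}.
\]
These are the ordinates used in Section 4 of McElroy and Politis (2022), less one or two at the top so that all frequencies lie in $(0,\pi)$. The sets $\pm S_j=S_j\cup(-S_j)$ are then disjoint.

\begin{Definition}
\label{def:N}
Let $\Lambda$ be the smallest constant such that
\begin{equation}
\label{eq:Lambda}
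\Var\Big(\sum_{j=1}^qg_j\Big)\le\Lambda\sum_{j=1}^q\Var g_j
\end{equation}
whenever each $g_j$ is a real square-integrable function of the $j$th skip-sample. The effective number of skip-samples is $N_{b,q}=q/\Lambda$.
\end{Definition}

In other words, averaging over skip-samples is guaranteed to reduce variance by the factor $N_{b,q}$. We have $1\le N_{b,q}\le q$, and independence would give $N_{b,q}=q$. Let $\Lambda_0\le\Lambda$ be the best constant in (\ref{eq:Lambda}) for linear $g_j$.

\subsection{Linear statistics}

Let $\rho$ be the supremum of the correlations between finite linear combinations of $\{X_t,t\le0\}$ and of $\{X_t,t\ge1\}$. By Helson and Szeg\H{o} (1960) and Hunt et al.\ (1973), $\rho<1$ if and only if
\begin{equation}
\label{eq:A2}
\sup_I\ |I|^{-2}\int_If\int_If^{-1}<\infty,
\end{equation}
where $I$ ranges over the arcs of the circle.

For $W(\lambda)=\sum_s\widehat W_se^{is\lambda}$, let $W^+$ and $W^-$ be the parts with $s\ge1$ and $s\le0$. Define
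\[
\tau^2(W)=\langle|W|^2f\rangle,\qquad\sigma^2(W)=\tau^2(W^+)+\tau^2(W^-).
\]
For trigonometric polynomials, $\tau^2(W)=\|\sum\widehat W_sX_s\|^2$, and hence
\begin{equation}
\label{eq:angle}
(1-\rho)\,\sigma^2(W)\le\tau^2(W)\le(1+\rho)\,\sigma^2(W).
\end{equation}
The infimum of $\tau^2/\sigma^2$ over nonzero polynomials with real coefficients is exactly $1-\rho$.

Our first tool is a weighted sampling inequality of a kind familiar in harmonic analysis; compare Lyubarskii and Seip (1997).

\begin{Proposition}
\label{prop:riesz}
Let $\rho<1$ and $K=(1+\rho)/(1-\rho)$. For all $T$ and all complex $x_\ell$,
\[
K^{-1}\sum_\ell|x_\ell|^2\|d_\ell\|^2\le\Big\|\sum_\ell x_\ell d_\ell\Big\|^2\le K\sum_\ell|x_\ell|^2\|d_\ell\|^2.
\]
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:riesz}.}
Write $\sum x_\ell d_\ell=\sum_{t=1}^Tz_tX_t$. Replacing $x_\ell$ by $x_\ell e^{ir\lambda_\ell}$ shifts $z$ cyclically by $r$ places. Such a shift cuts $z$ into two segments and exchanges them. By stationarity the variance of each segment is unchanged, so by (\ref{eq:angle}) the total variance changes by a factor between $K^{-1}$ and $K$. Its average over $r=1,\ldots,T$ is $\sum|x_\ell|^2\|d_\ell\|^2$. $\quad\Box$

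\begin{Proposition}
\label{prop:kernel}
Suppose $\sum|h\gamma_h|<\infty$. Let $\chi(\lambda,\omega)=-\sum\gamma_{s-t}e^{-is\lambda+it\omega}$, summed over the pairs of integers $(s,t)$ of which exactly one is positive. Then $\chi$ is continuous, and as $T\to\infty$, uniformly in $\ell$ and $k$,
\begin{equation}
\label{eq:kernel}
\EE[d_\ell\overline{d_k}]=f(\lambda_\ell){\bf 1}\{\ell=k\}+T^{-1}\{\chi(\lambda_\ell,\lambda_k)+o(1)\}.
\end{equation}
For square-integrable $W$, we have $(2\pi)^{-2}\iint W(\lambda)\overline{W(\omega)}\chi(\lambda,\omega)\,d\lambda\,d\omega=\sigma^2(W)-\tau^2(W)$.
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:kernel}.}
The series for $\chi$ converges absolutely. The covariance equals $T^{-1}\sum_{s,t=1}^T\gamma_{s-t}e^{-is\lambda_\ell+it\lambda_k}$. Letting $s$ range over $\ZZ$ gives the first term of (\ref{eq:kernel}). Now subtract the terms with $s\le0$ and those with $s>T$, translating both indices by $T$ in the latter. This gives $T^{-1}$ times the part of the series for $\chi$ with $-T<t\le T$. The last assertion follows by expanding $\tau^2(W^++W^-)$. $\quad\Box$

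\subsection{Nonlinear statistics}

Identify $\sum x_t\epsilon_t$ with its coefficient vector $x$. The real linear functions of the $j$th skip-sample then form a subspace $E_j$ of $\ell^2(\ZZ)$, with orthogonal projection $P_j$. The constants $\Lambda_0$ and $\Lambda$ make sense for any finite-dimensional subspaces $E_1,\ldots,E_q$. By definition and by duality,
\begin{equation}
\label{eq:bessel}
\Big|\sum_jx_j\Big|^2\le\Lambda_0\sum_j|x_j|^2\quad(x_j\in E_j),\qquad\sum_j|P_jx|^2\le\Lambda_0|x|^2.
\end{equation}
Both inequalities extend to matrices, column by column.

When bounding $\Lambda$ from above, we may assume that only finitely many innovations are involved. Indeed, delete the coordinates $|t|>n$ from a basis of each $E_j$. As $n\to\infty$ the basis variables converge in mean square, so $\Lambda_0$ converges. Inequality (\ref{eq:Lambda}) passes to the limit for bounded continuous $g_j$, and then for all $g_j$ by density.

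For a smooth density $e^{-U}$ on a Euclidean space, put $\delta w=\nabla U\cdot w-\operatorname{div}w$ and $\LL u=\delta\nabla u$. Writing $Dw$ for the Jacobian, integration by parts gives
\begin{equation}
\label{eq:ibp}
\EE[h\,\delta w]=\EE[w\cdot\nabla h],\qquad
\EE[\delta v\,\delta w]=\EE[v\cdot(\nabla^2U)w]+\EE\tr(Dv\,Dw).
\end{equation}
This holds for smooth compactly supported fields. For the density of the innovations it extends, by a cutoff, to bounded fields with bounded derivatives. The operator $\LL$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2). Consequently $(s+\LL)C_c^\infty$ is dense in $L^2$ for $s>0$, and $\LL C_c^\infty$ is dense among the functions of mean zero.

The next tool is proved by the usual $L^2$ duality method; see Barthe and Cordero-Erausquin (2013). Its Gaussian case is a known consequence of Hermite expansions, as in Guo and Zhang (2022). Related variance and entropy inequalities are studied by Arnese and Lacker (2026).

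\begin{Proposition}
\label{prop:transfer}
For any finite-dimensional subspaces $E_1,\ldots,E_q$, we have $\Lambda\le\kappa\Lambda_0$.
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:transfer}.}
For $\phi\in C_c^\infty$, let $F=\LL\phi$ and $F_j=\delta(P_j\nabla\phi)$. By (\ref{eq:ibp}), $F-F_j$ is orthogonal to every square-integrable function of $P_j\epsilon$. The Poincar\'e inequality tensorizes and $\|\nabla\phi\|^2=\EE[F\phi]$, so $\|\nabla\phi\|^2\le C_P\|F\|^2$. Also, $\|F\|^2\ge\alpha\|\nabla\phi\|^2+\|\nabla^2\phi\|^2$. Therefore
\begin{equation}
\label{eq:Fj}
\sum_j\|F_j\|^2\le\sum_j\big(\beta\|P_j\nabla\phi\|^2+\|P_j\nabla^2\phi\|^2\big)
\le\Lambda_0\big(\beta\|\nabla\phi\|^2+\|\nabla^2\phi\|^2\big)\le\kappa\Lambda_0\|F\|^2.
\end{equation}
For centered $g_j$, it follows that
\[
\EE\Big[F\sum g_j\Big]=\sum\EE[F_jg_j]\le\|F\|\Big(\kappa\Lambda_0\sum\|g_j\|^2\Big)^{1/2}.
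\]
Now let $F$ approach $\sum g_j$. $\quad\Box$

\section{Counting the skip-samples: the main results}
\label{se:results}

We begin with bounds that hold for every filter.

\begin{Theorem}
\label{thm:general}
Assume (L).

(a) If $\rho<1$, then for all $b$ and $q$,
\[
N_{b,q}\ge\frac q\kappa\Big(\frac{1-\rho}{1+\rho}\Big)^2.
\]

(b) For each fixed $q$, $\ \limsup_{b\to\infty}N_{b,q}\le1+(q-1)(1-\rho)$. In particular, $N_{b,q}\to1$ if $\rho=1$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:general}.}
(a) For linear $g_j$, apply the upper bound of Proposition \ref{prop:riesz} to $\sum g_j$ and the lower bound to each $g_j$. Since the sets $\pm S_j$ are disjoint, $\Lambda_0\le K^2$. Proposition \ref{prop:transfer} gives the claim.

(b) Let $w$ be a nonzero smooth complex function with compact support in $(0,\pi)$. Put $W(\lambda)=w(\lambda)+\overline{w(-\lambda)}$, so that $\widehat W_s=2\Re\widehat w_s$. For $0\le j\le q$, define
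\[
Z_j=\frac{2\sqrt T}{b}\,\Re\sum_{m=1}^Mw(2\pi m/b)\,d_{mq+j}.
\]
For large $b$ the sum may be taken over all $m$ modulo $b$. Inserting the Fourier series of $w$ gives
\[
Z_j=2\Re\sum_{r,s:\ 1\le rb+s\le T}\widehat w_s\,e^{-2\pi ijr/q}e^{-is\lambda_j}X_{rb+s}.
\]
Here $\sum|s\widehat w_s|<\infty$ and $\lambda_j\le2\pi/b$. Put $Y_r=\sum_s\widehat w_sX_{rb+s}$. As $b\to\infty$, we obtain in mean square
\begin{equation}
\label{eq:Z}
Z_j=\sum_{s\ge1}\widehat W_sX_s+\sum_{s\le0}\widehat W_sX_{T+s}+2\Re\sum_{r=1}^{q-1}e^{-2\pi ijr/q}Y_r+o(1).
\end{equation}
The first two terms do not depend on $j$. By the Riemann--Lebesgue lemma, terms located at different multiples of $b$ are asymptotically uncorrelated. Moreover, $\EE|Y_r|^2=\tau^2(W)/2$, and $\EE Y_r^2=0$ because $w(\lambda)w(-\lambda)=0$. Hence
\[
\Var Z_j\to\sigma^2(W)+(q-1)\tau^2(W),\qquad\Var\Big(q^{-1}\sum_{j=1}^qZ_j\Big)\to\sigma^2(W).
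\]

It remains to show that, over the functions $W$ of this form with $\sigma(W)>0$,
\begin{equation}
\label{eq:inf}
\inf\tau^2(W)/\sigma^2(W)\le1-\rho.
\end{equation}
Take a nonzero polynomial $W_0$ with real coefficients. Multiply it by smooth even cutoffs, with values in $[0,1]$, that vanish near $0$ and $\pi$ and tend to one elsewhere. The products $W_n$ have the required form, and $\tau(W_n)\to\tau(W_0)$ by dominated convergence. Also $W_n^\pm\to W_0^\pm$ in $L^2(d\lambda)$, and hence almost everywhere along a subsequence. Along it, Fatou's lemma gives $\liminf\sigma(W_n)\ge\sigma(W_0)$. Taking the infimum over $W_0$ proves (\ref{eq:inf}). $\quad\Box$

\begin{Remark}\rm
Theorem \ref{thm:general} also applies if the $j$th skip-sample is taken to be the whole residue class $\{\ell\equiv j\}$. Part (b) is unchanged. Each index lies in at most two of the sets $\{\ell\equiv\pm j\}$, so part (a) holds with $q/2$ in place of $q$.
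\end{Remark}

For Gaussian series satisfying (S), the bound in (b) is exact. The boundary effect behind it also governs the outlying eigenvalues of circulant-preconditioned Toeplitz matrices; see Chan and Strang (1989).

\begin{Theorem}
\label{thm:gauss}
Assume (L) and (S), and put $n_q=1+(q-1)(1-\rho)$. Then $\Lambda_0=q/n_q+o(1)$ as $b\to\infty$, uniformly in $q\ge2$. If $\{X_t\}$ is Gaussian, then $N_{b,q}/n_q\to1$ uniformly in $q\ge2$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:gauss}.}
Under (S), $f$ is continuous and positive, $\sum|h\gamma_h|<\infty$, and $\rho<1$. In particular, (\ref{eq:angle}) holds for all square-integrable $W$.

Let $g_j=2\Re\sum_{\ell\in S_j}x_\ell d_\ell$. Define a step function $W_j$ equal to $b\,T^{-1/2}x_{mq+j}$ on $(2\pi m/b,2\pi(m+1)/b]$ for $1\le m\le M$. Let it equal the conjugate value on the reflected interval, and zero elsewhere. Put $\bar W=q^{-1}\sum W_j$ and $Q=q\sum\tau^2(W_j)$. By the Cauchy--Schwarz inequality, $T^{-1}(\sum_\ell|x_\ell|)^2\le CQ$. Proposition \ref{prop:kernel} and the uniform continuity of $f$ and $\chi$ then give, uniformly in $q$ and $x$,
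\begin{align*}
\sum_j\Var g_j&=\sum_jB(W_j)+o(Q),\qquad\mbox{where } B=(q-1)\tau^2+\sigma^2,\\
\Var\sum_jg_j&=Q+q^2(\sigma^2-\tau^2)(\bar W)+o(Q)
=q\Big\{q\sigma^2(\bar W)+\sum_j\tau^2(W_j-\bar W)\Big\}+o(Q).
\end{align*}
Since $B$ is a quadratic form,
\[
\sum_jB(W_j)=qB(\bar W)+\sum_jB(W_j-\bar W),
\]
and this quantity is at least $Q/2$. By (\ref{eq:angle}), $B\ge n_q\sigma^2$ and $B\ge(q-\rho)\tau^2\ge n_q\tau^2$. As $1\le q/n_q\le1/(1-\rho)$, we obtain $\Lambda_0\le q/n_q+o(1)$.

For the reverse inequality, choose a polynomial with real coefficients for which $\tau^2/\sigma^2$ is close to $1-\rho$. Let all the $W_j$ equal its step approximation. The Gaussian statement follows from Proposition \ref{prop:transfer} with $\kappa=1$. $\quad\Box$

\vspace{.4cm}

Without Gaussianity, the worst statistic need not be linear. To find it we use the orthogonal decomposition $G=\sum_IG_I$ of a function of finitely many independent variables (Efron and Stein, 1981). Here $G_I$ depends on $(\epsilon_t)_{t\in I}$ only, and has mean zero in each of these variables. For a vector-valued $G$, put
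\[
\DD(G)=\sum_{I\ne\emptyset}\frac{\|G_I\|^2}{|I|+1}.
\]
Thus $\DD^{1/2}$ is a seminorm dominated by $\|\cdot\|$. For smooth $u$, put
\[
\|u\|_*^2=\|\nabla u\|^2+\|\nabla^2u\|^2,\qquad\Omega(u)^2=\sum_t\Var(\partial_t^2u)\le\|u\|_*^2.
\]

\begin{Proposition}
\label{prop:expand}
Let $u$ be a smooth function of finitely many innovations, with derivatives of polynomial growth. Let $p=\EE\nabla u$ and $c=\frac12\diag\EE\nabla^2u$, regarded as vectors. Then
\[
\Var u=\DD(\nabla u)+|p|^2+2\mu_3\,p\cdot c+(\eta-3)|c|^2+O(\Omega(u)\|u\|_*),
\]
and $\DD(\nabla u)\ge2|c|^2-O(\Omega(u)\|u\|_*)$. The constants depend only on the law of $\epsilon_0$.
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:expand}.}
Let $\EE_t$ integrate over $\epsilon_t$ alone. Put $a_t=\EE_t\partial_tu$ and $y_t=a_t\epsilon_t+c_t(\epsilon_t^2-1)$. Two applications of the Poincar\'e inequality in $\epsilon_t$ give
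\begin{equation}
\label{eq:twice}
\sum_t\|\partial_tu-a_t-2c_t\epsilon_t\|^2\le C_P\,\Omega(u)^2,\qquad
\sum_t\|u-\EE_tu-y_t\|^2\le C_P^2\,\Omega(u)^2.
\end{equation}
Since $a_t$ has mean $p_t$ and does not depend on $\epsilon_t$,
\[
\sum_t\sum_{I\ni t}\frac{\|(y_t)_I\|^2}{|I|}=\DD(a)+|p|^2+2\mu_3\,p\cdot c+(\eta-1)|c|^2.
\]
With $u-\EE_tu$ in place of $y_t$, the left side equals $\Var u$, which is at most $C_P\|u\|_*^2$. By (\ref{eq:twice}), the two expressions differ by $O(\Omega(u)\|u\|_*)$. In the same way, the first inequality of (\ref{eq:twice}) gives
\[
\DD(\nabla u)=\DD(a)+2|c|^2+O(\Omega(u)\|u\|_*).
\]
Both assertions follow. $\quad\Box$

\begin{Theorem}
\label{thm:main}
Assume (L) and (S), with $V$ convex. Then (\ref{eq:main}) holds whenever $b\to\infty$ and $q\to\infty$. Explicitly,
\[
\nu=\frac14\Big\{\eta+1+\sqrt{(\eta-3)^2+8\mu_3^2}\Big\}.
\]
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:main}.}
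The number $\nu$ is the largest eigenvalue of the covariance matrix of $(\epsilon_0,\epsilon_0^2/\sqrt2)$, which gives the formula. By Theorem \ref{thm:gauss}, $\Lambda_0\to1/(1-\rho)$. So it suffices to show that $\Lambda-\Lambda^*\to0$, where $\Lambda^*=\max\{\Lambda_0,\nu\}$.

We take $q$ large and truncate the innovations at a large $n\ge T$. All estimates below are uniform in $n$. By Proposition \ref{prop:transfer}, $\Lambda\le C$.

{\it Step 1: comparison with white noise.} Let $e_\ell(t)=T^{-1/2}e^{-it\lambda_\ell}{\bf 1}\{1\le t\le T\}$. We have
\[
d_\ell=\sum_k\psi_ke^{-ik\lambda_\ell}\,T^{-1/2}\sum_{t=1-k}^{T-k}\epsilon_te^{-it\lambda_\ell}.
\]
The inner range differs from $\{1,\ldots,T\}$ in at most $2|k|$ places. Hence $\widetilde d_\ell=d_\ell/\Psi(\lambda_\ell)$ has coefficient vector $e_\ell+r_\ell$, with $\sum_t|r_\ell(t)|\le CT^{-1/2}$.

Let $E_j^0$ consist of the real vectors in the span of $\{e_\ell:\ell\in\pm S_j\}$. These spaces are mutually orthogonal. Define the real matrix $R_j$ by $R_je_\ell=r_\ell$ for $\ell\in\pm S_j$, and by $R_j=0$ on the orthogonal complement. Then $E_j=(1+R_j)E_j^0$.

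Let $\Pi$ be the orthogonal projection onto the span of $\{e_\ell:\ell\equiv0\bmod q\}$. The columns of $\Pi$, and those of the projection onto $E_j^0$, have norm at most $q^{-1/2}$. It follows that
\begin{equation}
\label{eq:geometry}
|R_j|\le Cq^{-1/2},\qquad|\Pi R_j|\le Cq^{-1},\qquad\max_t|x(t)|\le Cq^{-1/2}|x|\quad(x\in E_j\cup E_j^0).
\end{equation}
In particular, $|\diag H|\le Cq^{-1/2}|H|$ for every matrix $H$ with columns in $E_j$ or $E_j^0$.

{\it Step 2: smooth statistics.} Let $u_j$ be a function of $P_j\epsilon$, smooth as in Proposition \ref{prop:expand}, and suppose $\sum\|u_j\|_*^2\le C$. Put $u=\sum u_j$, so that $\|u\|_*\le C$ by (\ref{eq:bessel}). Let $p_j,c_j$ and $p,c$ be the vectors associated with $u_j$ and $u$. Write $\approx$ for equality up to $O(q^{-1/2})$.

By Step 1, $\Omega(u_j)+|c_j|\le Cq^{-1/2}\|u_j\|_*$. Each $\partial_t^2u_j$ is itself a function of the $j$th skip-sample, so (\ref{eq:Lambda}) gives
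\[
\Omega(u)^2\le\Lambda\sum_j\Omega(u_j)^2\le C/q.
\]
Next write $\nabla u_j-p_j=(1+R_j)\xi_j$, where $\xi_j$ is a centered $E_j^0$-valued function of the $j$th skip-sample. Applying (\ref{eq:Lambda}) to each coordinate,
\[
\Big\|\sum R_j\xi_j\Big\|^2\le\Lambda\sum\|R_j\xi_j\|^2\le C/q.
\]
The components $(\xi_j)_I$ take values in $E_j^0$, so $\DD(\sum\xi_j)=\sum\DD(\xi_j)$. Hence $\DD(\nabla u)\approx\Delta$, where $\Delta=\sum\DD(\nabla u_j)$. Proposition \ref{prop:expand} now yields $\Delta-2|c|^2\ge-Cq^{-1/2}$ and
\begin{equation}
\label{eq:two}
\sum_j\Var u_j\approx\Delta+\sum_j|p_j|^2,\qquad
\Var u\approx(\Delta-2|c|^2)+|p|^2+2\mu_3\,p\cdot c+(\eta-1)|c|^2.
\end{equation}

We claim that $c\approx\Pi c$. Write $\frac12\EE\nabla^2u_j=(1+R_j)H_j(1+R_j)'$, with $H_j$ symmetric and having columns in $E_j^0$. Then $\sum|H_j|^2\le C$, and
\[
c_j-\diag H_j=\diag\{(2+R_j)H_jR_j'\}.
\]
By (\ref{eq:geometry}), every row of $(2+R_j)H_j$ has norm at most $Cq^{-1/2}|H_j|$. Pairing these rows with those of $R_j$ gives $|c_j-\diag H_j|\le C|H_j|/q$. Therefore $c\approx\sum\diag H_j$.

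The vector $\diag H_j$ is a combination of the $e_\ell$ with $\ell\equiv0$ or $\pm2j$ modulo $q$. Each nonzero residue arises from at most four values of $j$. Thus
\[
\Big|(1-\Pi)\sum_j\diag H_j\Big|^2\le4\sum_j|\diag H_j|^2\le C/q,
\]
which proves the claim.

Let $\widetilde p=\sum_{j<q}p_j$. The projection $\Pi$ fixes $E_q^0$ and annihilates the other $E_j^0$. So (\ref{eq:geometry}) gives $p_q\approx\Pi p_q$ and $\Pi\widetilde p\approx0$. Hence $\widetilde p\cdot p_q\approx0$ and $\widetilde p\cdot c\approx0$, and (\ref{eq:two}) becomes
\[
\Var u\approx(\Delta-2|c|^2)+|\widetilde p\,|^2+\sum_t\Var\{p_q(t)\epsilon_0+c(t)\epsilon_0^2\}.
\]
The second term is at most $\Lambda_0\sum_{j<q}|p_j|^2$, and the third is at most $\nu(|p_q|^2+2|c|^2)$. Since $\Lambda^*\ge1$ and $\Delta-2|c|^2\ge-Cq^{-1/2}$, we conclude that
\begin{equation}
\label{eq:smooth}
\Var u\le\Lambda^*\sum_j\Var u_j+Cq^{-1/2}.
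\end{equation}

{\it Step 3: arbitrary statistics.} The density of $P_j\epsilon$ on $E_j$ is smooth and positive. It is log-concave, being a marginal of a log-concave density (Pr\'ekopa, 1973). Let $\LL_j$ be its operator, and take $u_j\in C_c^\infty(E_j)$.

By the first identity in (\ref{eq:ibp}), $\LL_ju_j=\EE[\LL u_j\mid P_j\epsilon]$. Put $\zeta_j=\LL u_j-\LL_ju_j$. The second identity, applied to both densities, gives
\[
\|\nabla^2u_j\|\le\|\LL_ju_j\|,\qquad\|\zeta_j\|^2=\|\LL u_j\|^2-\|\LL_ju_j\|^2\le\beta\|\nabla u_j\|^2.
\]
Let $F=\LL\phi$ and $F_j$ be as in the proof of Proposition \ref{prop:transfer}. Since $F-F_j$ is orthogonal to $\LL_ju_j$,
\[
\EE[F\zeta_j]=\EE[F_j\zeta_j]+\EE[(F-F_j)\LL u_j]
=\EE[F_j\zeta_j]+\EE[(\nabla\phi-P_j\nabla\phi)\cdot(\nabla^2U)\nabla u_j].
\]
The trace term of (\ref{eq:ibp}) vanishes here because $(\nabla^2u_j)(1-P_j)=0$. Summing over $j$, and using (\ref{eq:bessel}), (\ref{eq:Fj}) and $\|\nabla\phi\|\le C\|F\|$, we bound the total by $C\|F\|(\sum\|\nabla u_j\|^2)^{1/2}$. The $\zeta_j$ are centered, so
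\begin{equation}
\label{eq:zeta}
\Big\|\sum_j\zeta_j\Big\|^2\le C\sum_j\|\nabla u_j\|^2.
\end{equation}

Let $s\ge1$. By density, it is enough to verify (\ref{eq:Lambda}) for $g_j=(s+\LL_j)u_j$, normalized so that
\[
1=\sum_j\Var g_j=\sum_j\big(s^2\Var u_j+2s\|\nabla u_j\|^2+\|\LL_ju_j\|^2\big).
\]
Then $\sum\|u_j\|_*^2\le1$ and $\sum\|\nabla u_j\|^2\le1/s$. By (\ref{eq:zeta}), $\sum g_j$ is within $Cs^{-1/2}$ of $(s+\LL)u$ in $L^2$. By (\ref{eq:ibp}), (\ref{eq:smooth}) and (\ref{eq:bessel}),
\[
\Var\{(s+\LL)u\}\le s^2\Var u+(2s+\beta)\|\nabla u\|^2+\|\nabla^2u\|^2\le\Lambda^*+Cs^2q^{-1/2}+C/s.
\]
The choice $s=q^{1/5}$ gives $\Lambda\le\Lambda^*+Cq^{-1/10}$.

{\it Step 4: the value $\nu$ is attained.} For real $x,y$ with $x^2+2y^2=1$, take
\[
u_j=y\sqrt{8/T}\sum_{m=1}^{M-2}\Re\big(\widetilde d_{(m+2)q+j}\,\overline{\widetilde d_{mq+j}}\big)+x\sqrt2\,{\bf 1}\{j=q\}\,\Re\widetilde d_{2q}.
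\]
This is a function of the $j$th skip-sample, because $2q\in S_q$. Let $z=\sqrt2\,\Re e_{2q}$, a unit vector. In the notation of Step 2, direct calculation gives
\[
|H_j|^2=\frac{2(M-2)}T\,y^2,\qquad\diag H_j=\frac{2(M-2)}T\,yz,\qquad
\DD(\nabla u_j)=2|(1+R_j)H_j(1+R_j)'|^2.
\]
Since $2q(M-2)/T\to1$, the sum $\sum\|u_j\|_*^2$ is bounded. Moreover $\Delta\to2y^2$, $|c-yz|\to0$ and $|p-xz|\to0$, and $p=p_q$. By (\ref{eq:two}),
\[
\sum_j\Var u_j\to1,\qquad\Var u\to\Var(x\epsilon_0+y\epsilon_0^2).
\]
These limits are uniform in $n$, so they hold without truncation. Thus $\liminf\Lambda\ge\nu$. Together with $\Lambda\ge\Lambda_0$, this completes the proof. $\quad\Box$

\begin{Remark}\rm
\label{rem:lattice}
Some regularity of the innovations is needed even for bounded i.i.d.\ data. Let the $X_t$ be i.i.d., integer-valued and nonconstant, with $q$ prime and $b$ a power of $q$. For $j<q$ the index $q+j$ is coprime to $T$. A fixed automorphism of the cyclotomic field therefore maps $\sqrt T\,d_{q+j}$ to $\sqrt T\,d_1$. So $q-1$ of the skip-samples each determine $d_1$, and $N_{b,q}\le q/(q-1)$.
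\end{Remark}

We now turn to consistency. As in Assumption (A) of McElroy and Politis (2022), let $\widehat\theta_T$ be a function of the DFT such that $a_T(\widehat\theta_T-\theta)$ has a nondegenerate limit distribution $J$. The rate $a_T$ is regularly varying with positive index. The statistic $\widehat\theta_b^{(j)}$ is computed from the $j$th skip-sample, with $d_{mq+j}$ standing in for the $m$th ordinate of a sample of size $b$. The estimator of $J$ is
\[
L_{b,T}(x)=q^{-1}\sum_{j=1}^q{\bf 1}\{a_b(\widehat\theta_b^{(j)}-\widehat\theta_T)\le x\}.
\]
Call it consistent if $L_{b,T}(x)\convinp J(x)$ at every continuity point of $J$. The averaged form of their Assumption (A$^*$)(a) is that, at the same points,
\begin{equation}
\label{eq:marginal}
q^{-1}\sum_{j=1}^qP\{a_b(\widehat\theta_b^{(j)}-\theta)\le x\}\to J(x).
\end{equation}

\begin{Theorem}
\label{thm:consistency}
Assume (L).

(a) If $\rho<1$, then for every such statistic and all sequences $b,q\to\infty$, the estimator $L_{b,T}$ is consistent if and only if (\ref{eq:marginal}) holds.

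(b) If $\rho=1$, there are such a statistic and sequences $b,q\to\infty$ for which (\ref{eq:marginal}) holds but $L_{b,T}$ is inconsistent.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:consistency}.}
(a) Define $U_{b,T}$ like $L_{b,T}$, with $\theta$ in place of $\widehat\theta_T$. Its mean is the left side of (\ref{eq:marginal}). Its variance is at most $1/(4N_{b,q})$, which tends to zero by Theorem \ref{thm:general}. Further, $L_{b,T}(x)=U_{b,T}(x+a_b(\widehat\theta_T-\theta))$, and the shift is $o_P(1)$ because $a_b/a_T\to0$. By monotonicity, $L_{b,T}$ is consistent if and only if $U_{b,T}$ is.

(b) For $k\ge5$, use (\ref{eq:inf}) to choose $w=w_k$ with $\sigma(W)=1$ and $\tau(W)\le1/k$. Since $|\tau(W^+)-\tau(W^-)|\le1/k$, we have $\tau(W^+)>1/2$. Put
\[
Y=\sum_{s\ge1}\widehat W_s(X_s-X_{T+s}).
\]
For fixed $q\le k$ and $0\le j\le q$, (\ref{eq:Z}) gives $\|Z_j-Y\|^2\to q\tau^2(W)\le1/k$ as $b\to\infty$.

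Truncating the coefficients of the innovations shows that $Y$ converges in law to the difference of two independent copies of the continuous variable $\sum_{s\ge1}\widehat W_sX_s$. So $P(Y>0)\to1/2$. Also, $\Var Y\to2\tau^2(W^+)>1/2$.

Write $Y=\sum y_t\epsilon_t$, and let $h(v)=\max\{-x,\min(v,x)\}$ for $x>0$. The scores $V'(\epsilon_t)$ have mean zero and variance $\EE V''(\epsilon_0)\le\beta$. Integration by parts gives
\[
|y|^2P(|Y|\le x)=\EE\Big[h(Y)\sum_ty_tV'(\epsilon_t)\Big]\le x|y|\sqrt\beta.
\]
Take $x=k^{-1/3}$ and apply Chebyshev's inequality to $Z_j-Y$. We obtain increasing integers $b_k$ such that, for $b\ge b_k$, $1\le q\le k$ and $0\le j\le q$,
\begin{equation}
\label{eq:sign}
P(\sign Z_j\ne\sign Y)+|P(Y>0)-1/2|\le Ck^{-1/3},
\end{equation}
with $C$ independent of $k$.

Now set $\theta=0$, $a_T=\sqrt T$, and
\[
\widehat\theta_T=T^{-1/2}\sign\Re\sum_{m=1}^{[(T-3)/2]}w_k(2\pi m/T)\,d_m\qquad\mbox{for } b_k\le T<b_{k+1}.
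\]
The case $q=1$, $j=0$ of (\ref{eq:sign}) shows that $J$ is uniform on $\{-1,1\}$. Along $b=b_k$ and $q=k$, we have $a_b\widehat\theta_b^{(j)}=\sign Z_j$. So (\ref{eq:marginal}) holds, and even holds uniformly in $j$ without averaging. However, $|a_b\widehat\theta_T|<1$, and therefore $L_{b,T}(0)={\bf 1}\{Y<0\}+o_P(1)$. This converges in law to a fair coin toss, whereas $J(0)=1/2$. $\quad\Box$

\begin{Remark}\rm
Part (a) removes the independence assumption only. Condition (\ref{eq:marginal}) must still be checked, and it can fail because of the tri-spectrum term identified by McElroy and Politis (2022). The statistic in part (b) uses the phases of the DFT. We do not claim that $\rho<1$ is necessary for statistics of the periodogram alone.
\end{Remark}

\section{Examples of the effective number}
\label{se:examples}

\subsection{Short and long memory}

A causal AR(1) series with coefficient $\varphi$ has $\rho=|\varphi|$. With Gaussian innovations and $\varphi=0.9$, Theorem \ref{thm:gauss} says that one hundred long skip-samples are worth $10.9$ independent ones. With logistic innovations, $\mu_3=0$ and $\eta=4.2$, so Theorem \ref{thm:main} gives $N_{b,q}/q\to\min\{1-|\varphi|,5/8\}$.

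Next suppose that $f$ lies between two positive multiples of
\begin{equation}
\label{eq:powers}
\prod_{r=1}^R|e^{i\lambda}-e^{i\omega_r}|^{\vartheta_r},
\end{equation}
where the $\omega_r$ are distinct modulo $2\pi$ and $\vartheta_r>-1$. Condition (\ref{eq:A2}) holds exactly when all $\vartheta_r<1$. This includes ARFIMA models with $|d|<1/2$ and no unit roots, as well as their seasonal analogues. For these series Theorem \ref{thm:general} gives $\Var U_{b,T}(x)\le Cb/T$ for every statistic, without tapering. We have not determined the exact limit of $N_{b,q}/q$ in this case.

\subsection{Over-differenced series}

When $f$ has a zero of order greater than one at the origin, the transition can be located.

\begin{Theorem}
\label{thm:over}
Assume (L) and $\sum|h\gamma_h|<\infty$. Suppose that $f(\lambda)/|\lambda|^\vartheta$ is bounded away from zero and infinity for $0<|\lambda|\le\pi$, where $\vartheta>1$. Then, for all large $b$ and all $q$,
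\[
C^{-1}(1+T/b^\vartheta)\le N_{b,q}\le C(1+T/b^\vartheta).
\]
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:over}.}
By (\ref{eq:kernel}) and the Cauchy--Schwarz inequality, for any set $S$ of nonzero indices,
\[
\Big|\,\Big\|\sum_Sx_\ell d_\ell\Big\|^2-\sum_Sf(\lambda_\ell)|x_\ell|^2\Big|
\le\frac CT\sum_S\frac1{f(\lambda_\ell)}\ \sum_Sf(\lambda_\ell)|x_\ell|^2.
\]
The sum of $1/f(\lambda_\ell)$ over $\pm S_j$ is at most $Cb^\vartheta$. Suppose $b^\vartheta/T$ is small enough. Applying the inequality to each $\pm S_j$ and to their union gives $\Lambda_0\le Cb^{\vartheta-1}$, and Proposition \ref{prop:transfer} gives the lower bound. Otherwise the lower bound follows from $N_{b,q}\ge1$.

For the upper bound, note that $f(0)=0$. By (\ref{eq:kernel}) and the Riemann--Lebesgue lemma,
\[
\chi(0,0)=\lim_{T\to\infty}\Var\sum_{t=1}^TX_t=\Big\langle\frac f{1-\cos\lambda}\Big\rangle>0.
\]
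Take $g_j=\Re d_{q+j}$. As $b\to\infty$, uniformly in $j$, $k$ and $q$,
\[
\Cov(g_j,g_k)=\tfrac12f(\lambda_{q+j}){\bf 1}\{j=k\}+T^{-1}\{\chi(0,0)+o(1)\}.
\]
Thus $\Var g_j\le C(b^{-\vartheta}+T^{-1})$, while $\Var(q^{-1}\sum g_j)\ge\chi(0,0)/(2T)$. $\quad\Box$

\vspace{.4cm}

For $X_t=\epsilon_t-\epsilon_{t-1}$ and $b\to\infty$, the effective number therefore diverges if and only if $b=o(\sqrt T)$. The loss comes from the ends of the record, and a taper removes it.

Let $h\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere. Call $f$ {\it doubling} if $\int_{2I}f\le C\int_If$ for all arcs $I$, where $2I$ is the concentric arc of twice the length. This holds for (\ref{eq:powers}) with any exponents $\vartheta_r>-1$.

\begin{Proposition}
\label{prop:taper}
Assume (L), with $f$ doubling. If the DFT is computed from $h(t/T)X_t$, then $N_{b,q}\ge q/C$ for all $b$ and $q$.
\end{Proposition}

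\paragraph{Proof of Proposition \ref{prop:taper}.}
Let $H(\lambda)=\sum_th(t/T)e^{it\lambda}$, so that
\[
\EE[d_\ell\overline{d_k}]=T^{-1}\big\langle H(\cdot-\lambda_\ell)\overline{H(\cdot-\lambda_k)}f\big\rangle.
\]
Summation by parts gives $|H(\lambda)|\le C_nT(1+T|\lambda|)^{-n}$ on $[-\pi,\pi]$ for every $n$. Also, $|H(\lambda)|\ge T/C$ for $|\lambda|\le1/T$.

Let $v_\ell=T\int_{|\lambda-\lambda_\ell|\le\pi/T}f$, and measure distances between indices modulo $T$. Doubling gives $\|d_\ell\|^2\ge v_\ell/C$ and $v_r\le C(1+|r-\ell|)^Cv_\ell$. Choosing $n$ large, we obtain
\[
|\EE[d_\ell\overline{d_k}]|\le C\sum_r\frac{v_r}{(1+|r-\ell|)^n(1+|r-k|)^n}\le\frac{C\sqrt{v_\ell v_k}}{(1+|\ell-k|)^2}.
\]
So the correlation matrix of the DFT has bounded absolute row sums. The indices in $\pm S_j$ are at least $q$ apart, so the corresponding submatrix is within $C/q^2$ of the identity in operator norm. Hence $\Lambda_0\le C$ for large $q$, and Proposition \ref{prop:transfer} applies. For bounded $q$, use $N_{b,q}\ge1$. $\quad\Box$

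\begin{thebibliography}{99}

\bibitem{AL} Arnese, M. and Lacker, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures, arXiv:2611.07460.

\bibitem{BT} Bai, S. and Taqqu, M.S. (2017). On the validity of resampling methods under long memory, {\it Ann. Statist.} {\bf 45}, 2365--2399.

\bibitem{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). {\it Analysis and Geometry of Markov Diffusion Operators}, Springer, Cham.

\bibitem{BC} Barthe, F. and Cordero-Erausquin, D. (2013). Invariances in variance estimates, {\it Proc. London Math. Soc.} {\bf 106}, 33--64.

\bibitem{CS} Chan, R.H. and Strang, G. (1989). Toeplitz equations by conjugate gradients with circulant preconditioner, {\it SIAM J. Sci. Statist. Comput.} {\bf 10}, 104--119.

\bibitem{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance, {\it Ann. Statist.} {\bf 9}, 586--596.

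\bibitem{Fay} Fa\"y, G. (2010). Moment bounds for non-linear functionals of the periodogram, {\it Stochastic Process. Appl.} {\bf 120}, 983--1009.

\bibitem{GZ} Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models, {\it Stochastic Process. Appl.} {\bf 150}, 1037--1058.

\bibitem{HS} Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory, {\it Ann. Mat. Pura Appl.} {\bf 51}, 107--138.

\bibitem{HMW} Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform, {\it Trans. Amer. Math. Soc.} {\bf 176}, 227--251.

\bibitem{Lah} Lahiri, S.N. (2003). A necessary and sufficient condition for asymptotic independence of discrete Fourier transforms under short- and long-range dependence, {\it Ann. Statist.} {\bf 31}, 613--641.

\bibitem{LS} Lyubarskii, Y.I. and Seip, K. (1997). Complete interpolating sequences for Paley--Wiener spaces and Muckenhoupt's $(A_p)$ condition, {\it Rev. Mat. Iberoamericana} {\bf 13}, 361--376.

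\bibitem{MP} McElroy, T.S. and Politis, D.N. (2022). Skip-sampling: subsampling in the frequency domain, arXiv:2212.08160.

\bibitem{PR} Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, {\it Ann. Statist.} {\bf 22}, 2031--2050.

\bibitem{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions, {\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.

\end{thebibliography}
\end{document}
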